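# Decomposition and Delay in Quantum Cellular Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen's decomposition argument shows that a classical cellular automaton, even a non-uniform probabilistic one, needs $\Omega(\sqrt n)$ extra steps to look up a bit in a table whose indices are written at the two ends of the input. We ask whether this remains true for quantum automata (with arbitrary local quantum operations and no initial entanglement). It does not: a non-uniform quantum automaton needs only $O(\log n)$ extra steps and makes no errors. A related language, with the same classical bound for infinitely many lengths, is recognized by a uniform quantum automaton with no errors and no extra steps. If the indices are written in unary, uniform quantum automata need logarithmically many extra steps.

## 1. Introduction

In a one-dimensional cellular automaton, no cell can take all $n$ input letters into account before time about $n/2$. We call the number of additional steps the *delay*. Terrier [9] found a simple language that cannot be recognized with zero delay. Shen [8] explained such results in terms of decompositions

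$$T(x,y,z)=t(a(x,y),b(y,z)).$$

Shortly before the answer appears, the cells to the left of the middle know nothing about the right end $z$ of the input. The cells to the right know nothing about the left end $x$. Only a few of these cells still matter, so we get a decomposition with short $a$ and $b$.

Shen's example is the *indexing predicate*. Here $x$ and $z$ have $k$ bits, $y$ is a $2^k\times2^k$ bit matrix written row by row, and $T(x,y,z)=y(x,z)$. By counting, $a$ and $b$ need $\Omega(2^k)$ bits, so the delay is $\Omega(\sqrt n)$.

Does a quantum automaton have to wait as long? One would expect so. If $a$ and $b$ were unentangled quantum messages, the $2\cdot2^k$ possible messages for a given $y$ would form a random access code for its $4^k$ bits. Nayak's bound [6] would then give $\Omega(2^k)$ again.

However, the middle of the automaton has time to manufacture entanglement, and this changes the answer. We prove the following.

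- A non-uniform quantum automaton computes the indexing predicate without error with delay $O(\log n)$ (Theorem 4.1).
- A uniform quantum automaton recognizes some language without error and with zero delay, with no promise on the input. Classical automata for this language, even non-uniform and probabilistic ones, need delay $\Omega(\sqrt n)$ for $n\equiv1\pmod4$ (Theorem 4.2).
- For table lookup with unary indices, uniform quantum automata with bounded error need delay $\Omega(\log n)$ on some inputs, for every encoding of the table of polynomial length (Theorem 5.1). For a suitable encoding, this is attained on all well-formed inputs (Theorem 5.3).

We know of no earlier separation between quantum and classical automata in this model. Separations are known for sequential real-time devices such as counter automata [7], and for total functions in communication complexity [1, 5]. The latter do not apply directly. An automaton can forward $x$ and $z$ to the output cell, so the difficulty has to come from $y$, which both sides see.

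Our starting point is a device that appears in Bogner's work on $f$-routing [2]: the value of a function is stored in the commutation sign of two Pauli operators acting on a large entangled state. To use it in an automaton we have to overcome three obstacles. Nothing is entangled initially. Each side has only $O(\log n)$ qubits of memory and sees each entangled pair once, so it cannot consult $y$ at an address held in superposition. Finally, the outer bits of $y$ reach the middle only at the last moment, which leaves no time to re-encode the table as a whole.

## 2. Quantum decomposition

### 2.1. Exchanging two registers

We omit normalizing factors. For $\varphi,\psi\in\mathbb F_2^e$, the Pauli operators on $e$ qubits are

$$X^\varphi|v\rangle=|v+\varphi\rangle,\qquad Z^\psi|v\rangle=(-1)^{\langle\psi,v\rangle}|v\rangle .$$

Let $\Phi=\sum_v|v\rangle|v\rangle$ be the state of $e$ EPR pairs.

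**Lemma 2.1.** *Let $G$ be a finite abelian group. Let $f\colon G\to\mathbb F_2$ and $\varphi,\psi\colon G\to\mathbb F_2^e$ satisfy $\langle\varphi(\lambda),\psi(\mu)\rangle=f(\lambda+\mu)$ for all $\lambda,\mu$. Put $P_{0,\lambda}=X^{\varphi(\lambda)}$ and $P_{1,\lambda}=Z^{\psi(\lambda)}$. Then exchanging the first two registers multiplies the vector*

$$\Psi_w=\sum_{\sigma\in\{0,1\}}\ \sum_{\lambda+\mu=w}|\sigma,\lambda\rangle\,|1-\sigma,\mu\rangle\otimes(P_{\sigma,\lambda}\otimes P_{1-\sigma,\mu})\Phi$$

*by $(-1)^{f(w)}$.*

*Proof.* Substituting $v+\varphi$ for $v$ in the sum that defines $\Phi$, we get

$$(Z^\psi\otimes X^\varphi)\Phi=(-1)^{\langle\varphi,\psi\rangle}(X^\varphi\otimes Z^\psi)\Phi .$$

Now interchange the names $\lambda$ and $\mu$ in the terms of $\Psi_w$ with $\sigma=1$. This gives

$$\Psi_w=\sum_{\lambda+\mu=w}\Big(|0,\lambda\rangle|1,\mu\rangle+(-1)^{f(w)}|1,\mu\rangle|0,\lambda\rangle\Big)\otimes\big(X^{\varphi(\lambda)}\otimes Z^{\psi(\mu)}\big)\Phi ,$$

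and the exchange multiplies each bracket by $(-1)^{f(w)}$. ∎

So $f(w)$ can be read from two short registers, and the EPR pairs may be thrown away.

**Remark.** This lemma is a symmetric form of the device from [2], combined with the swap test [3]. We claim no novelty for it.

### 2.2. Character sums

We need $\varphi$ and $\psi$ whose coordinates can be computed with constant memory in one pass over $\lambda$.

Let $\mathbb F_4=\{0,1,\theta,\theta^2\}$, so $\theta^3=1$. Fix an $\mathbb F_2$-linear map $\ell\colon\mathbb F_4\to\mathbb F_2$ with $\ell(1)=1$. A *character sum* is a function on $\mathbb Z_3^g$ of the form

$$f(w)=\ell\Big(\sum_{\nu=1}^M c_\nu\,\theta^{\langle s_\nu,w\rangle}\Big),\tag{1}$$

with *coefficients* $c_\nu\in\mathbb F_4$ and *frequencies* $s_\nu\in\{0,1\}^g$. We regard $\{0,1\}$ as a subset of $\mathbb Z_3$.

**Lemma 2.2.** *(a) Every function $\{0,1\}^g\to\mathbb F_4$ has a unique expansion in the $2^g$ functions $\theta^{\langle s,w\rangle}$, $s\in\{0,1\}^g$. The coefficients are linear in the values of the function.*

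*(b) There are maps $\alpha,\beta_c\colon\mathbb Z_3\to\mathbb F_2^2$ (for $c\in\mathbb F_4$) such that every character sum (1) satisfies the assumption of Lemma 2.1 with $e=2M$ and*

$$\varphi(\lambda)=\big(\alpha(\langle s_\nu,\lambda\rangle)\big)_{\nu\le M},\qquad \psi(\mu)=\big(\beta_{c_\nu}(\langle s_\nu,\mu\rangle)\big)_{\nu\le M}.$$

*Proof.* (a) The matrix $(\theta^{\langle s,w\rangle})$ is a tensor power of the invertible matrix $\left(\begin{smallmatrix}1&1\\1&\theta\end{smallmatrix}\right)$.

(b) Let $\alpha(r)$ be the coordinates of $\theta^r$ in the basis $1,\theta$, and let $\beta_c(r)=(\ell(c\theta^r),\ell(c\theta^{r+1}))$. By linearity, $\langle\alpha(r),\beta_c(r')\rangle=\ell(c\theta^{r+r'})$. It remains to sum over $\nu$. ∎

## 3. Cellular automata

### 3.1. The model and the classical bound

The space-time diagram has a vertex $(m,\tau)$ for each cell $m\in\mathbb Z$ and each time $\tau\ge0$. Edges lead from $(m,\tau)$ to $(m-1,\tau+1)$, $(m,\tau+1)$ and $(m+1,\tau+1)$.

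In a *quantum automaton*, every edge carries a system of fixed dimension $D\ge2$. A vertex with $\tau=0$ prepares its outgoing systems according to its letter, independently of the other cells. Cells outside the input contain a blank. Every later vertex applies a quantum channel from its three incoming systems to its three outgoing ones. So measuring and erasing are allowed, unlike in the unitary model of [11].

An input of length $n$ occupies the cells from $-\lfloor n/2\rfloor$ to $\lceil n/2\rceil-1$. With *delay* $d=d(n)$, the answer is obtained by measuring the systems that enter the vertex $(0,\lfloor n/2\rfloor+d)$. Zero delay is the "as soon as possible" mode of [8].

In a *uniform* automaton, the preparation rule, the channel and the final measurement are fixed. In a *non-uniform* one they may depend on $n$ and on the vertex, but $D$ may not. In a *classical* automaton, each edge carries one of $D$ symbols, and shared random bits are allowed.

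We use the results of [8] in the following form.

**Theorem 3.1** (Shen). *Consider inputs $U_xY_yV_z$ of length $n$, where $x,z$ range over $k$-bit strings, $y$ ranges over $2^k\times2^k$ bit matrices, and all $U_x,V_z$ have length $l$. If a classical non-uniform automaton outputs $y(x,z)$ on these inputs with error at most $1/3$ and delay $d$, then $(l+d+1)\log D=\Omega(2^k)$.*

Indeed, at time $\lfloor n/2\rfloor-l-1$ only the cells with $|m|\le l+d+1$ still matter. Those with $m\le0$ do not depend on $z$, and the others do not depend on $x$. We get a probabilistic decomposition of the indexing predicate, and this needs $\Omega(2^k)$ bits [8, Section 3].

### 3.2. Evaluating a character sum

A *particle* is a system of bounded dimension that travels along a straight line, one cell per step. Our particles visit only vertices with $m+\tau$ even. So two particles that move towards each other meet in a vertex, where any operation can be applied to them.

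We describe how to compute $f(\xi+\zeta)$ for a character sum (1), when $\xi\in\mathbb Z_3^g$ is known on the left and $\zeta\in\mathbb Z_3^g$ on the right.

Two *trains* move towards each other, with the same spacing between cars. Each consists of $2g+1$ particles: *front cars* $1,\dots,g$, then a *middle car*, then *rear cars* $1,\dots,g$. Front car $q$ knows a classical digit, which is $\xi_q$ in the left train and $\zeta_q$ in the right one.

Between the trains there is a cell called the *source*. It emits pairs of particles, one particle to each side, in the order given below. Both trains follow the same rules.

1. The source emits two qubits in the state $|0\rangle|1\rangle+|1\rangle|0\rangle$. The middle cars capture them.
2. For $q=1,\dots,g$, it emits two qutrits in the state $\sum_{\rho\in\mathbb Z_3}|\rho\rangle|{-\rho}\rangle$. Front car $q$ adds its digit to the passing qutrit, and then adds the result to its own qutrit (initially $0$). Rear car $q$ captures the passing qutrit.
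3. For each term $\nu$, it emits two *probes*, which share two EPR pairs. Each probe also carries $c_\nu$ and a qutrit $r$, initially $0$. The cars act on it as follows.
   - Front car $q$ adds $s_{\nu q}$ times its qutrit to $r$.
   - The middle car applies $X^{\alpha(r)}$ to the probe's two qubits if its own qubit is $0$, and $Z^{\beta_{c_\nu}(r)}$ if it is $1$.
   - Rear car $q$ subtracts $s_{\nu q}$ times its qutrit from $r$.
4. Corresponding cars of the two trains arrive in pairs at one and the same cell. This cell measures the operator that exchanges their quantum contents, obtaining $\pm1$, and removes the two cars. It keeps the product of the outcomes.

The operations of the cars in steps 2 and 3 are controlled unitaries. A bounded number of probe pairs may be emitted together; they are then processed in a fixed order.

**Lemma 3.2.** *Assume that all pairs are emitted before either train reaches the source. Assume also that each car is moving, and knows its digit if it has one, before it meets an emitted particle. Then the product in step 4 equals $(-1)^{f(\xi+\zeta)}$ with probability $1$.*

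*Proof.* Each emitted particle meets the cars from front to rear. Each car meets the particles in the order of emission, and does so before it is measured. Operations on disjoint systems commute, so we may follow the pairs one at a time.

After steps 1 and 2, the trains are in the state

$$\sum_\sigma\ \sum_{\lambda+\mu=\xi+\zeta}|\lambda,\sigma,\lambda\rangle\,|\mu,1-\sigma,\mu\rangle .$$

Consider one term of this sum. The left probe $\nu$ reaches the middle car with $r=\langle s_\nu,\lambda\rangle$ and leaves the train with $r=0$. So the total effect on the left halves of the EPR pairs is $P_{\sigma,\lambda}$, with $\varphi,\psi$ as in Lemma 2.2(b). Similarly, the effect on the right halves is $P_{1-\sigma,\mu}$.

All classical data are the same in all terms. So we obtain $\Psi_{\xi+\zeta}$, with $|\sigma,\lambda\rangle$ encoded as $|\lambda,\sigma,\lambda\rangle$ on both sides. The operators measured in step 4 commute, and their product exchanges the trains. Now apply Lemma 2.1. ∎

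## 4. Upper bounds

### 4.1. The indexing predicate

**Theorem 4.1.** *A non-uniform quantum automaton computes the indexing predicate, on inputs of length $n=4^k+2k$, without error and with delay at most $41k=O(\log n)$.*

Lemma 2.2(a) turns $y$ into a character sum. But each coefficient then depends on the outermost bits of $y$, and the source could not emit all the probes in time. So we cut $y$ into blocks that get smaller towards its ends.

*Proof.* We may assume that $k$ is large, since finitely many lengths can be handled by increasing $D$. Let $H=4^k/2$. Read $w=xz$ as a $2k$-bit number; the bit $y(w)=y(x,z)$ is in cell $w-H$. Every input cell keeps a copy of its bit.

*Blocks.* The *depth* of a bit of $y$ is its distance from the nearer end of $y$. Divide each half of $y$ into a block with depths $\{0,1\}$ and blocks with depths in $[p,2p)$, for $p=2,4,\dots,H/2$. There are $2(2k-1)$ blocks in total.

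Each block $B$ consists of all $w$ with some fixed prefix $\pi_B$. Hence its indicator function is a product $e_B(x)e'_B(z)$ of two bits. Writing $w_B$ for the last $\log_2|B|$ bits of $w$, we have

$$y(w)=\sum_B e_B(x)\,e'_B(z)\,y(\pi_Bw_B).\tag{2}$$

Let $g=2k+4(2k-1)$, and define two vectors in $\mathbb Z_3^g$:

$$\xi=\big(x,\ 0,\ (e_B(x))_B,\ 0\big),\qquad \zeta=\big(0,\ z,\ 0,\ (e'_B(z))_B\big).$$

All coordinates of $\xi+\zeta$ are $0$ or $1$. The term of (2) for $B$ is a function of $\log_2|B|+2$ of these coordinates. Expanding each term by Lemma 2.2(a), we get $y(w)=f(\xi+\zeta)$ for a character sum $f$.

The frequencies of $f$ do not depend on the input, so they can be built into the automaton. Block $B$ contributes $4|B|$ coefficients, each a fixed $\mathbb F_4$-linear combination of the bits in $B$.

*Delivering the coefficients.* The source is cell $0$. Each cell of $y$ of depth less than $H/2$ sends a classical particle, a *collector*, to the source. It starts at time $0$ or $1$, as parity requires.

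A collector accumulates eight linear combinations of the bits it passes. In each half of $y$, the collector from depth $0$ computes the eight coefficients of the outermost block. The $p/2$ collectors from depths in $[p/2,p)$ compute the $4p$ coefficients of the block $[p,2p)$. They can do so because this whole block lies on their way.

All collectors arrive between times $H/2$ and $H$, at most four at a time. The source performs steps 1 and 2 at times $0,2,\dots,2g$, and $2g<H/2$. It emits each pair of probes when its coefficient arrives.

*Trains.* At time $0$, the cars start from the cells $\pm(H+2k+2j)$, for $j=0,\dots,2g$. A front car computes its digit while passing over $x$ or $z$. One bit of memory is enough for this, since the digit is a constant or a conjunction of literals.

Cars meet emitted particles only at distance at most $(H+2k+4g)/2<H$ from the source, when the digits are already known. The trains reach the source after time $H$. So Lemma 3.2 applies.

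Each edge carries a bounded number of particles. The last cars arrive at cell $0$ at time $H+2k+4g$. Since $n/2=H+k$, the delay is $k+4g<41k$. ∎

### 4.2. A uniform automaton with zero delay

The previous automaton used non-uniformity to locate the middle, to build the trains and to obtain the terms of the sum. All this can be supplied by the input.

**Theorem 4.2.** *There is a language $L$ over a finite alphabet such that:*

1. *a uniform quantum automaton recognizes $L$, on all inputs, without error and with zero delay;*
2. *every classical non-uniform automaton that recognizes $L$ with error at most $1/3$ has delay $\Omega(\sqrt n)$ for $n\equiv1\pmod4$.*

*Proof.* A word is *well formed* if it is obtained from

$$\mathsf R^g\,\mathsf C\,\xi_g\dots\xi_1\ \ c_M\dots c_1\ \mathsf E^g\ \#\ \circ^{M+g}\ \ \zeta_1\dots\zeta_g\,\mathsf C\,\mathsf R^g\tag{3}$$

by inserting a spacer letter between every two neighbours. Here $g,M\ge1$, $\xi,\zeta\in\mathbb Z_3^g$ and $c_\nu\in\mathbb F_4$. The different parts of (3) use disjoint copies of their alphabets, so each letter knows its role and its side. The length of the word is $n=4(3g+M+1)+1$. The letter $\#$ is in cell $0$, and all letters of (3) are in even cells.

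Let $s_\nu$ be the binary expansion of $(\nu-1)\bmod2^g$, least significant digit first, and let $f$ be given by (1). The language $L$ consists of the well-formed words with $f(\xi+\zeta)=1$.

**1.** First suppose that the input is well formed. At time $0$, the digits, the letters $\mathsf C$ and the letters $\mathsf R$ become front, middle and rear cars and start moving inwards. The cell with $\#$ is the source, and it performs step 1 at once.

The letters $\mathsf E$ and $c_\nu$ move to the right and are absorbed by the source. On receiving $\mathsf E$ it emits a pair of qutrits, and on receiving $c_\nu$ a pair of probes. All these letters arrive ahead of the trains.

The cars need not know their numbers. A passing qutrit is used by the first front car that has not yet used one, and is then marked as used. It is captured by the first empty rear car.

To obtain the frequencies, each front or rear car keeps a classical bit, initially $0$. Each probe has a carry bit, which is set to $1$ at the source and again at the middle car. A car uses its bit as $s_{\nu q}$ and then performs one step of binary addition with the carry. So each of the four groups of $g$ cars is a counter that shows $s_\nu$ to probe $\nu$.

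These rules are finite and the same everywhere. The last cars start at the ends of the input and reach cell $0$ at time $\lfloor n/2\rfloor$. By Lemma 3.2, we get $f(\xi+\zeta)$ with zero delay.

It remains to reject the other words. A word is well formed if it matches a regular pattern and satisfies five conditions, each saying that two disjoint factors have equal length. So the well-formed words are a finite intersection of linear context-free languages.

Every linear context-free language is recognized by a trellis automaton [4]. Such an automaton assigns a state to each factor of the input, as a fixed function of the states of its two longest proper factors. One step of a cellular automaton simulates two levels of the trellis. So a classical layer can check, at the output vertex, whether the cells from $-\lfloor n/2\rfloor$ to $\lfloor n/2\rfloor$ form a well-formed word. For even $n$ the last of these cells is blank, and the check fails.

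If the check fails, the answer is $0$. The behaviour of the particles on such inputs is irrelevant, and conflicts between them may be resolved arbitrarily.

**2.** Given a large $n\equiv1\pmod4$, take the largest $k$ for which there are well-formed words of length $n$ with $g=2k$ and $M\ge4^k$. Then $2^k=\Theta(\sqrt n)$.

Put $\xi=(x,0^k)$ and $\zeta=(0^k,z)$. By Lemma 2.2(a), for every matrix $y$ we can choose $c_1,\dots,c_{4^k}$, with the remaining coefficients zero, so that $f(\xi+\zeta)=y(x,z)$ for all $x,z$. Now apply Theorem 3.1 with $l=O(k)$. ∎

## 5. A lower bound

In the examples above, an index of $k$ bits occupies at least $k$ cells, and these cells provide room for a train. An index can also be given by the *position* of an end of the input, as in Terrier's argument [9]. Then only the delay provides room. Counting no longer works because of entanglement, so we use a norm estimate.

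**Theorem 5.1.** *Let $u,v$ be two-letter words. Let $W_y$ be words of one odd length, indexed by all $N\times N$ bit matrices $y$. Suppose that a uniform quantum automaton outputs $y(i,j)$ on $u^iW_yv^j$, for all $y$ and all $1\le i,j\le N$, with error at most $1/3$ and delay at most $d$. Then*

$$d\ge\frac{\log N}{96\log D}-O(1),$$

*where the constant depends only on $D$.*

We use the following consequence of [10, Theorem 4.1.1]. If $O_1,\dots,O_K$ are $\Delta\times\Delta$ matrices of norm at most $1$, and $\varepsilon_1,\dots,\varepsilon_K$ are independent uniform signs, then

$$\mathbb E\,\Big\|\sum_\nu\varepsilon_\nu O_\nu\Big\|\le\sqrt{2K\ln(2\Delta)}.\tag{4}$$

*Proof.* By uniformity we may shift all inputs so that $W_y$ occupies $[-h,h]$. The input for $(i,j)$ then occupies $[-h-2i,\,h+2j]$. Call $[m-\tau,m+\tau]$ the *base* of the vertex $(m,\tau)$. Bases grow along edges. Only vertices with base inside $[-h-2i-d,\,h+2j+d]$ can affect the answer.

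*Cutting the diagram.* Consider such vertices with $\tau\le h$. Call a vertex *left* if its base extends beyond the left end of the input, *right* if it extends beyond the right end, and *inner* otherwise. No vertex is both left and right. We need three sets of edges:

- $E_i$, the edges from inner vertices to left vertices (this set does not depend on $j$);
- $E'_j$, the edges from inner vertices to right vertices;
- $Q_{ij}$, the edges that leave the vertices $(m,h)$ with $-2i\le m\le2j$.

The left vertices implement a channel from $E_i$ to the $3d$ edges that leave them at time $h$. This channel depends neither on $y$ nor on $j$. The right side is symmetric.

The rest of the computation measures an observable on the two channel outputs and $Q_{ij}$. It has norm at most $1$, does not depend on $y$, and its expectation is that of $(-1)^{\text{answer}}$. Expand it in matrix units on the two channel outputs, and pull the matrix units back through the channels. The expectation becomes a sum of $D^{12d}$ terms, each the expectation of a product $A_i\otimes C_{ij}\otimes B_j$. The three factors act on $E_i$, $Q_{ij}$ and $E'_j$, have norm at most $1$, and do not depend on $y$.

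*A common space.* The inner vertices for $(i,j)$ behave exactly as they do in the run on the longest input $u^NW_yv^N$. So we may evaluate all these expectations in that run.

Purify its initial state, and replace each channel by a unitary with its own ancilla. Let $\Omega_y$ be the initial unit vector, including the ancillas. By conjugation, all our operators become operators on the space of $\Omega_y$, and they still do not depend on $y$. Operators on two disjoint sets of edges commute if no path leads from either set to the other. We note two facts.

- $A_{i'}$ commutes with $C_{ij}$ and $C_{ij}^*$ whenever $i\le i'$. Indeed, every vertex reachable from $E_{i'}$ has a base that extends to the left of $-h-2i'$. The vertices that emit $Q_{ij}$ do not.
- All $C_{ij}$ act on the system $Q_{NN}$, which has dimension $D^{O(N)}$.

*Estimating one term.* Choose $y$ uniformly at random, put $\varepsilon_{ij}=(-1)^{y(i,j)}$, and write $\Omega=\Omega_y$. For one of the $D^{12d}$ terms, let

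$$S=\sum_{i,j}\varepsilon_{ij}\,\langle\Omega,\,B_jC_{ij}A_i\Omega\rangle,\qquad G_{ii'}=\sum_j\varepsilon_{ij}\varepsilon_{i'j}\,C_{ij}^*C_{i'j}.$$

The Cauchy–Schwarz inequality in $j$ gives

$$|S|^2\le N\sum_j\Big\|\sum_i\varepsilon_{ij}C_{ij}A_i\Omega\Big\|^2=N\sum_{i,i'}\langle A_i\Omega,\,G_{ii'}A_{i'}\Omega\rangle .$$

Each term with $i=i'$ is at most $N$. The terms for $(i,i')$ and $(i',i)$ are complex conjugates. For $i<i'$, the operator $A_{i'}$ commutes with $G_{ii'}$, so the term has absolute value at most $\|G_{ii'}\Omega\|$. Applying Cauchy–Schwarz again, we get

$$|S|^2\le N^3+2N^2\|\Gamma\|^{1/2},\qquad\text{where }\ \Gamma=\sum_{i<i'}G_{ii'}^*G_{ii'}.$$

The operators $A_i$ and $B_j$ have disappeared, and $\Gamma$ acts on $Q_{NN}$ alone:

$$\Gamma=\sum_{i<i'}\ \sum_{j,j'}\varepsilon_{ij}\varepsilon_{i'j}\varepsilon_{ij'}\varepsilon_{i'j'}\ C_{i'j'}^*C_{ij'}C_{ij}^*C_{i'j}.$$

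The terms with $j=j'$ contribute at most $N^3$ to the norm. Group the other terms by $(i',j')$. A group has at most $N^2$ terms. Their signs are independent and uniform, since each contains its own factor $\varepsilon_{ij}$ outside row $i'$ and column $j'$.

By (4), each group has expected norm $O(N^{3/2})$. Hence $\mathbb E\|\Gamma\|=O(N^{7/2})$, and by concavity $\mathbb E|S|=O(N^{15/8})$.

On the other hand, the error is at most $1/3$. So for every $y$, the values of $S$ for all $D^{12d}$ terms add up to at least $N^2/3$. Therefore $D^{12d}=\Omega(N^{1/8})$. ∎

**Corollary 5.2.** *Some language recognized in linear time by a deterministic cellular automaton cannot be recognized by a uniform quantum automaton with error $1/3$ and delay $o(\log n)$.*

*Proof.* Let $W_y$ list the rows of $y$ with separators, so that $n=\Theta(N^2)$. Let $u$ and $v$ each contain one mark. Each left mark travels into the table and crosses out the first remaining row. After that, each right mark crosses out the first remaining entry of the first remaining row. The marks travel one behind another, so $y(i,j)$ is found in linear time. Take the language accepted by this automaton with a linear time limit. ∎

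The order of the bound in Theorem 5.1 cannot be improved.

**Theorem 5.3.** *For $N=2^k$ there are words $u,v,W_y$ as in Theorem 5.1, with $|W_y|=\Theta(N^2)$, and one uniform quantum automaton with the following property. For all large $k$, it outputs $y(i,j)$ on the inputs $u^iW_yv^j$ without error and with delay $16k+2$. (Nothing is claimed about other inputs.)*

*Proof.* Let $W_y$ be the word (3), with its spacers, where $g=2k$, $M=4^k$, the coefficients are those of $y$, and all digits are zero. Flag the $k$ cars on each side that held $x$ and $z$ in the proof of Theorem 4.2. Give the two leading cars a separate flag. Each of $u,v$ consists of a mark and a spacer, with the mark on the outer side.

The source works as before, but the cars initially stand still. The marks move inwards. Each mark increments the binary counter formed by the $k$ flagged digits (least significant digit outermost) and vanishes at the leading car. We identify the indices $1,\dots,2^k$ with the resulting counter values.

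At time $2$, each end of the input sends a signal inwards. When the signal reaches the leading car, this car starts moving. The signal then turns back and starts the other cars as it passes them, so both trains get spacing $4$.

All cars are moving by time $O(2^k)$, long before an emitted particle reaches them. The trains reach the source after its last emission. So Lemma 3.2 applies.

The leading cars continue along the lines of the two signals, and therefore meet in the middle cell of the input at time $\lfloor n/2\rfloor+2$. The last cars arrive $8g=16k$ steps later. ∎

### Remarks and questions

**1.** For a deterministic uniform automaton, the cut in the proof of Theorem 5.1 gives much more. The contents of $Q_{NN}$, the $N$ left outputs and the $N$ right outputs determine $y$, so $d=\Omega(N)$. Thus on the inputs of Theorem 5.3, deterministic uniform automata need delay $\Omega(\sqrt n)$, while the optimal delay for uniform quantum automata is $\Theta(\log n)$.

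**2.** Theorem 5.1 compares inputs of different lengths and says nothing about non-uniform automata. We do not know whether the delay in Theorem 4.1 can be made zero. This would give, for $i\ll j$, an entangled decomposition for $2^i\times2^j$ tables with $O(i)$ qubits on one side and $O(j)$ on the other. Our construction uses $\Theta(i+j)$ qubits on both sides. Is such an unbalanced decomposition possible?

**3.** Is there a linear-time predicate for which uniform quantum automata need more than logarithmic delay?
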